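# A Short Proof of Strong Convergence for an Inertial Viscosity Algorithm Applied to Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Viscosity methods select a particular common fixed point of a family of nonexpansive mappings in a Hilbert space. This paper gives a short proof of the strong convergence theorem of Janngam, Suantai, Cho, Kaewkhao and Wattanataweekul for their inertial viscosity modified SP algorithm. The hypotheses are theirs: the family has a common fixed point and satisfies condition (Z), the iteration is well defined, and the parameters obey the original control conditions. The proof shows that each step either contracts the error or leaves it below a null sequence. It needs no preliminary bound on the iterates, no auxiliary lemma on real sequences, and no distinction between monotone and non-monotone errors. Convergence for convex bilevel problems with a smooth, strongly convex outer objective follows when the inner step sizes are bounded away from zero and are at most $2/L_f$.

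**Keywords:** viscosity approximation; condition (Z); convex bilevel optimization; forward–backward algorithm

**MSC:** 47H09; 47J25; 90C25

## 1. Introduction

Models in data classification and signal recovery often have many optimal solutions, and a second criterion is used to choose among them. This leads to the bilevel problem

$$\min_{x\in S_*}\omega(x),\qquad S_*:=\operatorname*{argmin}_{x\in H}\{f(x)+g(x)\},\tag{1}$$

where $H$ is a real Hilbert space, $\omega$ is smooth and strongly convex, $f$ is smooth and convex, and $g$ is proper, lower semicontinuous and convex. Since $S_*$ is the fixed-point set of a forward–backward operator, Problem (1) can be treated by fixed-point methods.

In 2000, Moudafi [1] extended the iteration of Halpern [2] to the viscosity method

$$x_{n+1}=\alpha_nS(x_n)+(1-\alpha_n)Tx_n,\tag{2}$$

where $S$ is a contraction and $T$ is nonexpansive. In 2017, Sabach and Shtern [3] applied (2) to Problem (1), with a gradient step for $\omega$ in the role of $S$. In 2023, Janngam et al. [4] combined a viscosity step with inertial extrapolation and two relaxation steps for a family $\{T_n\}$. Their main result is the strong convergence of this scheme, which is Algorithm 1 below.

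Theorems of this kind have a standard proof. One first shows that the iterates are bounded, then derives a recursion for the error, and finally applies a lemma on real sequences. The classical lemma is that of Xu [5]. In 2008, Maingé [6] added a lemma that handles errors which are not eventually monotone. Aoyama, Kimura and Kohsaka [7] used both lemmas for families satisfying condition (Z), and Aoyama and Kohsaka [8] treated the viscosity method for sequences of quasinonexpansive mappings. In 2012, Saejung and Yotkaew [9] packaged the case analysis into a single lemma, on which the proof in [4] rests.

Recent proofs for related schemes keep this structure. Barros et al. [10, Section 3.1] analyze a Halpern iteration through a scalar lemma with a hypothesis on subsequences. Sulaver [11, Theorem 4.3] gives a direct proof for a viscosity scheme, with a boundedness step, an analysis of subsequences, and separate monotone and non-monotone cases.

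In this paper, we prove the theorem of [4] without that structure. We construct an auxiliary sequence $\{u_n\}$ such that

$$\|x_{n+1}-\breve a\|^2\le\max\big\{(1-(1-k)\alpha_n)\|x_n-\breve a\|^2,\ \|u_n-\breve a\|^2\big\},$$

where $\breve a$ is the desired limit and $k$ is the contraction constant of $S$. The convergence $u_n\to\breve a$ follows from a single inequality that does not involve the iterates, and an induction finishes the proof.

Two of the devices are borrowed. Keeping the residual, divided by $\alpha_n$, inside the error term is an idea used together with Xu's lemma in work on split feasibility problems; see, for example, Yao et al. [12]. Filling unused indices with a common fixed point, so that condition (Z) applies, appears in [7, Lemma 3.6]. Our contribution is to keep a multiple of $\|z_n-\breve a\|^2$ in the error term as well, where $z_n$ is the output of the viscosity step, and to select indices by the sign of that error term. This removes both the boundedness step and the sequence lemmas.

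The paper is organized as follows. Section 2 fixes the notation. Section 3 contains the proof and its consequence for Problem (1). Section 4 specializes the result to a classification model, and Section 5 concludes.

## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and it is a *$k$-contraction* if it is $k$-Lipschitz with $0\le k<1$. Its set of fixed points is denoted by $Fix(T)$.

**Definition 1** ([7]). A family $\{T_n\}$ of self-mappings of $C$ with $\Gamma:=\bigcap_{n=1}^\infty Fix(T_n)\neq\varnothing$ satisfies *condition (Z)* if, for every bounded sequence $\{u_n\}\subset C$ with $\|u_n-T_nu_n\|\to0$, all weak cluster points of $\{u_n\}$ lie in $\Gamma$.

If the $T_n$ are nonexpansive, then $\Gamma$ is closed and convex, so the metric projection $P_\Gamma$ is well defined and nonexpansive [13]. For a contraction $S:C\to C$, Banach's principle therefore gives a unique point $\breve a=P_\Gamma S(\breve a)$. By the characterization of projections,

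$$\langle S(\breve a)-\breve a,\,x-\breve a\rangle\le0\quad\text{for all }x\in\Gamma.\tag{3}$$

Expanding the inner products gives, for $x,y\in H$ and $t\in\mathbb R$,

$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{4}$$

The following textbook facts are needed only for the application to Problem (1).

**Lemma 1** ([13]). *Let $g:H\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. Let $h:H\to\mathbb R$ be convex and differentiable with an $L$-Lipschitz gradient, and let $c>0$. Then:*

1. *$prox_{cg}$ is nonexpansive, and $r=prox_{cg}(x)$ if and only if $(x-r)/c\in\partial g(r)$;*
2. *$h+g$ is weakly lower semicontinuous, and $\partial(h+g)=\nabla h+\partial g$;*
3. *(Baillon–Haddad) $\|\nabla h(x)-\nabla h(y)\|^2\le L\langle x-y,\nabla h(x)-\nabla h(y)\rangle$ for all $x,y\in H$.*

## 3. Proposed Proof

Let $S:C\to C$ be a $k$-contraction. Let $\{T_n\}$ be a family of nonexpansive self-mappings of $C$ that satisfies condition (Z), with $\Gamma=\bigcap_{n=1}^\infty Fix(T_n)\ne\varnothing$.

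---

**Algorithm 1** Inertial Viscosity Modified SP Algorithm (IVMSPA) [4]

**Initialization:** Choose $x_0,x_1\in H$ and positive sequences $\{\alpha_n\},\{\beta_n\},\{\gamma_n\},\{\tau_n\}$. Put $p_1=1$.

**Step 1.** For $n\ge1$, put $p_{n+1}=\big(1+\sqrt{1+4p_n^2}\big)/2$ and

$$\theta_n=\begin{cases}\min\left\{\dfrac{p_n-1}{p_{n+1}},\dfrac{\alpha_n\tau_n}{\|x_n-x_{n-1}\|}\right\}&\text{if }x_n\ne x_{n-1},\\[3mm]\dfrac{p_n-1}{p_{n+1}}&\text{otherwise.}\end{cases}$$

**Step 2.** Put

$$\begin{aligned}y_n&=x_n+\theta_n(x_n-x_{n-1}),\\ z_n&=(1-\alpha_n)y_n+\alpha_nS(y_n),\\ w_n&=(1-\beta_n)z_n+\beta_nT_nz_n,\\ x_{n+1}&=(1-\gamma_n)w_n+\gamma_nT_nw_n.\end{aligned}$$

---

The algorithm evaluates $S(y_n)$, so to say that it generates a sequence presupposes, here as in [4], that $y_n\in C$ for all $n$. This is automatic when $C=H$. From Step 1, we use only that $\|y_n-x_n\|\le\alpha_n\tau_n$.

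**Theorem 1** ([4, Theorem 1]). *Let $S$ and $\{T_n\}$ be as above, and let $\{x_n\}$ be generated by Algorithm 1. Suppose that*

*(C1) $0<a_1\le\beta_n\le a_2<1$;*

*(C2) $0<\alpha_n,\gamma_n<1$, $\lim_{n\to\infty}\alpha_n=0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;*

*(C3) $\lim_{n\to\infty}\tau_n=0$.*

*Then $\{x_n\}$ converges strongly to $\breve a=P_\Gamma S(\breve a)$.*

**Proof.** The algorithm and the hypotheses are invariant under translation, so we may assume that $\breve a=0$. Put $v=S(0)$, $q=1-k$ and $b=a_1(1-a_2)$. Since $T_n0=0$, we have $\|T_nx\|\le\|x\|$ on $C$, and (4) gives

$$\|x_{n+1}\|^2\le\|w_n\|^2\le\|z_n\|^2-b\|z_n-T_nz_n\|^2.\tag{5}$$

The vector $z_n-\alpha_nv=(1-\alpha_n)y_n+\alpha_n(S(y_n)-S(0))$ has norm at most $(1-q\alpha_n)\|y_n\|\le(1-q\alpha_n)\|x_n\|+\alpha_n\tau_n$. Taking its inner product with $2z_n$ and using $2\|x_n\|\|z_n\|\le\|x_n\|^2+\|z_n\|^2$, we obtain

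$$2\|z_n\|^2-2\alpha_n\langle v,z_n\rangle\le(1-q\alpha_n)\big(\|x_n\|^2+\|z_n\|^2\big)+2\alpha_n\tau_n\|z_n\|.$$

Adding this to (5) yields

$$\|x_{n+1}\|^2\le(1-q\alpha_n)\|x_n\|^2-\alpha_n\Phi_n(z_n),\tag{6}$$

where

$$\Phi_n(u):=q\|u\|^2+\frac b{\alpha_n}\|u-T_nu\|^2-2\langle v,u\rangle-2\tau_n\|u\|.$$

Let $u_n=z_n$ if $\Phi_n(z_n)\le0$, and let $u_n=0$ otherwise. Using (5) in the first case and (6) in the second, we get

$$\|x_{n+1}\|^2\le\max\big\{(1-q\alpha_n)\|x_n\|^2,\ \|u_n\|^2\big\}.\tag{7}$$

We claim that $u_n\to0$. Since $\Phi_n(0)=0$, we have $\Phi_n(u_n)\le0$ for every $n$, that is,

$$q\|u_n\|^2+\frac b{\alpha_n}\|u_n-T_nu_n\|^2\le2\langle v,u_n\rangle+2\tau_n\|u_n\|.\tag{8}$$

Hence $q\|u_n\|\le2\|v\|+2\tau_n$, so $\{u_n\}$ is bounded. The right side of (8) is then bounded, so $\alpha_n\to0$ forces $\|u_n-T_nu_n\|\to0$. By condition (Z), every weak cluster point of $\{u_n\}$ lies in $\Gamma$. Weak sequential compactness and (3) now give $\limsup_n\langle v,u_n\rangle\le0$. Since $\tau_n\to0$, the claim follows from (8).

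Finally, iterating (7) gives, for $n\ge N$,

$$\|x_{n+1}\|^2\le\max\Big\{\|x_N\|^2\prod_{j=N}^n(1-q\alpha_j),\ \sup_{j\ge N}\|u_j\|^2\Big\}.$$

The product tends to $0$ as $n\to\infty$ because $\sum_j\alpha_j=\infty$. Letting $n\to\infty$ and then $N\to\infty$ gives $x_n\to0$. $\square$

**Remark 1.** The proof is unchanged if $b$ is replaced by $\beta_n(1-\beta_n)$. Thus (C1) can be weakened to $\beta_n\in(0,1)$ with $\alpha_n/(\beta_n(1-\beta_n))\to0$. Any $\gamma_n\in[0,1]$ is also allowed.

We now return to Problem (1), under the following assumptions:

- **(A1)** $f:H\to\mathbb R$ is convex and differentiable with an $L_f$-Lipschitz gradient, $g:H\to(-\infty,\infty]$ is proper, lower semicontinuous and convex, and $S_*\ne\varnothing$;
- **(A2)** $\omega:H\to\mathbb R$ is $\sigma$-strongly convex and differentiable with an $L_\omega$-Lipschitz gradient, and $0<s<2/L_\omega$;
- **(A3)** $0<c\le c_n\le2/L_f$ for some constant $c$ and all $n$.

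The range of $s$ in (A2) contains the range $(0,2/(L_\omega+\sigma))$ used in [4].

---

**Algorithm 2** Inertial Bilevel Gradient Modified SP Algorithm (IBiG-MSPA) [4]

Run Algorithm 1 with $C=H$, $S=I-s\nabla\omega$ and $T_n=prox_{c_ng}(I-c_n\nabla f)$.

---

The next result is standard (see [3,13] for the first two assertions). We include a proof for completeness.

**Proposition 1.** *Under (A1)–(A3), $S$ is a contraction, each $T_n$ is nonexpansive with $Fix(T_n)=S_*$, and $\{T_n\}$ satisfies condition (Z).*

**Proof.** Let $h$ and $L$ be as in Lemma 1, and put $d=x-y$ and $D=\nabla h(x)-\nabla h(y)$. For $t>0$, part (3) of that lemma gives

$$\|d-tD\|^2\le\|d\|^2-t(2-tL)\langle d,D\rangle.$$

For $h=\omega$ and $t=s$, we have $\langle d,D\rangle\ge\sigma\|d\|^2$, so $S$ is a contraction. For $h=f$ and $t=c_n$, we have $\langle d,D\rangle\ge0$, so $I-c_n\nabla f$ is nonexpansive, and hence so is $T_n$. By parts (1) and (2), $T_nx=x$ is equivalent to $0\in\partial(f+g)(x)$, that is, to $x\in S_*$.

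Now let $\{u_n\}$ be bounded, put $r_n=T_nu_n$, and suppose that $u_n-r_n\to0$. Write $F=f+g$. Parts (1) and (2) give

$$\xi_n:=\frac{u_n-r_n}{c_n}+\nabla f(r_n)-\nabla f(u_n)\in\partial F(r_n),$$

and $\|\xi_n\|\le(c^{-1}+L_f)\|u_n-r_n\|\to0$. For $x^*\in S_*$, it follows that

$$F(r_n)\le F(x^*)+\langle\xi_n,r_n-x^*\rangle\to\min F.$$

The sequences $\{u_n\}$ and $\{r_n\}$ have the same weak cluster points, and these minimize $F$ by weak lower semicontinuity. $\square$

**Theorem 2.** *Suppose that (A1)–(A3) and (C1)–(C3) hold. Then the sequence generated by Algorithm 2 converges strongly to $\breve a=P_{S_*}(I-s\nabla\omega)(\breve a)$, which is the unique solution of Problem (1).*

**Proof.** Proposition 1 and Theorem 1 give $x_n\to\breve a$. Inequality (3) reads $\langle\nabla\omega(\breve a),x-\breve a\rangle\ge0$ for $x\in S_*$. By strong convexity, $\omega(x)\ge\omega(\breve a)+\frac\sigma2\|x-\breve a\|^2$ for all $x\in S_*$. $\square$

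**Remark 2.** As printed, [4, Theorem 2] asks only that $c_n>0$. The lemma that supplies condition (Z) there, [4, Lemma 1], requires $c_n\in(0,2/L_f)$ to converge to a point of that interval, and (A3) covers this case.

Positivity alone is not enough. Take $H=\mathbb R$, $f(x)=(x-1)^2/2$, $g=0$, $\omega(x)=x^2/2$, $s=1/2$ and $c_n=\alpha_n^2$. Then $|T_nx|\le|x|+\alpha_n^2$. With $e_n=\tau_n+2\alpha_n\to0$, we get

$$|x_{n+1}|\le(1-\alpha_n/2)|x_n|+\alpha_ne_n\le\max\{(1-\alpha_n/4)|x_n|,\ 4e_n\}.$$

Iterating as in the proof of Theorem 1 gives $x_n\to0$, although $S_*=\{1\}$.

## 4. Applications with Classification Problems

In [4], the output weights $K$ of an extreme learning machine are trained by solving Problem (1) with

$$f(K)=\|\mathbf HK-\mathbf T\|_F^2,\qquad g(K)=\lambda\|K\|_1,\qquad\omega(K)=\tfrac12\|K\|_F^2.$$

Here $\mathbf H\ne0$ is the hidden-layer matrix, $\mathbf T$ is the target matrix, $\lambda>0$, and $\|\cdot\|_F$ is the Frobenius norm. The function $f+g$ is continuous and coercive on a finite-dimensional space, so $S_*\ne\varnothing$. Moreover, $L_f=2\|\mathbf H\|^2$ and $\sigma=L_\omega=1$.

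The parameters used in [4] are

$$s=0.01,\quad c_n=1/L_f,\quad\alpha_n=1/(50n),\quad\beta_n=\gamma_n=1/2,\quad\tau_n=10^{20}/n.$$

They satisfy (A2), (A3) and (C1)–(C3). Theorem 2 therefore shows that the weights converge to the lasso solution of least Frobenius norm. The algorithm is unchanged, so we refer to [4] for numerical experiments.

## 5. Conclusions

We proved the strong convergence of the IVMSPA under its original hypotheses. The argument consists of the one-step estimate (6), the auxiliary sequence defined by the sign of $\Phi_n(z_n)$, and an induction. Condition (Z) is applied once, to a whole sequence, exactly as it is defined. Convergence of the IBiG-MSPA follows under (A1)–(A3), and an example shows that the lower bound on the step sizes cannot simply be omitted.

## References

1. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
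2. Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **1967**, *73*, 957–961.
3. Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **2017**, *27*, 640–660.
4. Janngam, K.; Suantai, S.; Cho, Y.J.; Kaewkhao, A.; Wattanataweekul, R. A novel inertial viscosity algorithm for bilevel optimization problems applied to classification problems. *Mathematics* **2023**, *11*, 3241.
5. Xu, H.K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **2002**, *66*, 240–256.
6. Maingé, P.E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
7. Aoyama, K.; Kimura, Y.; Kohsaka, F. Strong convergence theorems for strongly relatively nonexpansive sequences and applications. *arXiv* **2012**, arXiv:1202.1628.
8. Aoyama, K.; Kohsaka, F. Viscosity approximation process for a sequence of quasinonexpansive mappings. *Fixed Point Theory Appl.* **2014**, *2014*, 17.
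9. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 742–750.
10. Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451.
11. Sulaver, E. Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems. arXiv:2612.42517.
12. Yao, Y.; Yao, Z.; Abdou, A.A.N.; Cho, Y.J. Self-adaptive algorithms for proximal split feasibility problems and strong convergence analysis. *Fixed Point Theory Appl.* **2015**, *2015*, 205.
13. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
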